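# BEYOND THE VARIANCE: LIMIT LAWS FOR THE RECURRENCE COEFFICIENTS OF A DIRICHLET PROCESS

Claude

*Autonomous unpublished manuscript*

Let $p$ be a Dirichlet process on the real line with parameter $\alpha$. Its mean and variance are the first two recurrence coefficients of its orthogonal polynomials, and the full sequence of coefficients is equivalent to the sequence of all its moments. When $\log|x-y|$ belongs to $L^2(\alpha\otimes\alpha)$, we prove that the coefficients converge in law, under shifts, to a stationary mixing sequence, which we express through two independent copies of $p$. When it belongs to $L^3(\alpha\otimes\alpha)$, one linear integral equation gives the limit distribution of the zeros of the polynomials, as well as the constants in a strong law and a central limit theorem for the logarithms of their norms.

## 1. Introduction

Let $p$ be a Dirichlet process [Ferguson (1973)] whose parameter $\alpha$ is a finite diffuse measure on $\mathbb R$, and suppose that the moments $W_k=\int x^kp(dx)$ are finite. Our subject is the law of the whole sequence $W_1,W_2,\dots$. Since moments are tied together by inequalities, we pass to their usual free coordinates. The monic orthogonal polynomials of $p$ satisfy

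$$P_{n+1}(x)=(x-M_n)P_n(x)-V_nP_{n-1}(x),\qquad P_0=1,\quad P_{-1}=0. \tag{1}$$

Put $C_n=(M_n,V_{n+1})\in\mathbb R\times(0,\infty)$. Then $(C_0,\dots,C_{n-1})$ is in one-to-one correspondence with $(W_1,\dots,W_{2n})$. The pair $C_0$ consists of the mean and the variance of $p$, and $C_1$ adds its skewness and kurtosis. We also consider

$$R_n=V_1\cdots V_n=\int P_n^2\,dp,\qquad H_n=\det(W_{i+j})_{i,j=0}^{n-1}=R_0R_1\cdots R_{n-1}.$$

Here $R_n$ is the residual variance of $x^n$ after regression on the lower powers. The zeros of $P_n$ support the $n$-point distribution that shares the first $2n-1$ moments of $p$.

The law of $M_0$ was found by Cifarelli and Regazzini (1990). Cifarelli and Melilli (2000) obtained the law of $V_1$, for $\alpha$ on $[0,\infty)$ with integer mass, in terms of two independent copies of $M_0$. See also Epifani, Guglielmi and Melilli (2006) and, for the Pitman–Yor process, Dolera and Favaro (2026). For a fixed number of moments there are the formulae of Gasparini (1995) and of Regazzini, Guglielmi and Di Nunno (2002), whose dimension grows with that number.

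The closest earlier work is that of Nakano, Trinh and Trinh (2026). They describe all the $C_n$ through independent variables for three special families of parameters, which come from the Gaussian, Laguerre and Jacobi beta ensembles. In their Remark 5.2 they ask for the joint law in the case of general ensembles.

We determine the law of $(C_n,C_{n+1},\dots)$ in the limit $n\to\infty$, assuming only that $\log|x-y|$ is square integrable with respect to $\alpha\otimes\alpha$. Thus $\alpha$ may be singular and need not have a mean. The limit is stationary and mixing. Like the law of the variance, it is built from two independent copies, now of the whole process. The $C_n$ are the coefficients of the continued fraction of $\int(z-x)^{-1}p(dx)$, so this is an analogue of the Gauss–Kuzmin theorem. If a third logarithmic moment is finite, we also find the almost sure limit of $R_n^{1/n}$, the Gaussian fluctuations of $\log R_n$ and $\log H_n$, and the limit distribution of the zeros. We do not give the law of $C_n$ for fixed $n$.

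Several ingredients have precedents in the theory of integrable systems. The sums (5) have the form of soliton tau functions, and re-expanding such a sum around one of its terms is a known device [see, e.g., Doyon (2026)]. Comparing it with a dominant term goes back to Lax and Levermore (1983). The effect on (1) of inserting finitely many masses is classical [Gesztesy and Teschl (1996)].

Equation (11) is the dressing equation in Spohn's (2020) description of the spectrum of Gibbs ensembles of the Toda chain. Rigorous results on those ensembles are due to Guionnet and Memin (2022), and central limit theorems for polynomial potentials to Mazzuca and Memin (2025). There the law of the coefficients is given and the spectrum is sought. Here the spectral measure is given, and no Gibbs description of the coefficients is assumed.

Section 2 collects the tools and notation. Section 3 states the results and gives examples. Sections 4 and 5 contain the proofs of the two theorems.

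## 2. Preliminaries

Put $a=\alpha(\mathbb R)\in(0,\infty)$. For $m=2$ or $3$ we use the condition

$$\iint\big|\log|x-y|\big|^m\,\alpha(dx)\,\alpha(dy)<\infty. \tag{$L_m$}$$

It implies that $\alpha$ is diffuse and that $\int\log^m(1+|x|)\,\alpha(dx)<\infty$. Both conditions hold if $\alpha$ has a bounded density and a finite absolute moment of some positive order. They also hold for the Cantor distribution.

Let $\mathcal D$ be the law of $p$. By Sethuraman (1994) we may write

$$p=\sum_{i\ge1}\beta_i\prod_{j<i}(1-\beta_j)\,\delta_{X_i}, \tag{2}$$

where the $\beta_i$ are Beta$(1,a)$, the $X_i$ have law $\alpha/a$, and all are independent. Almost surely the $i$th mass is $O(e^{-i/(2a)})$ and, under $(L_2)$, $\log(1+|X_i|)=o(i)$. So $p$ has all moments and infinitely many atoms.

We may also write $p=\eta/G$, where $\eta$ is the gamma process. Its pairs (mass, location) form a Poisson process with intensity $w^{-1}e^{-w}dw\,\alpha(dx)$, and $G=\eta(\mathbb R)$ is Gamma$(a)$ and independent of $p$. Let $\mathcal L$ be the $\sigma$-finite measure with density $e^G$ with respect to the law of $\eta$. Thus, for $\phi\geq0$,

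$$\int\phi(\mu)\,\mathcal L(d\mu)=\frac1{\Gamma(a)}\int_0^\infty \mathrm E\,\phi(sp)\,s^{a-1}ds. \tag{3}$$

**THEOREM 2.1** [Tsilevich, Vershik and Yor (2001)]. *If $g\ge0$ and $\int|\log g|\,d\alpha<\infty$, then for every measurable $\phi\ge0$,*

$$\int\phi(g\mu)\,\mathcal L(d\mu)=\exp\Big\{-\int\log g\,d\alpha\Big\}\int\phi(\mu)\,\mathcal L(d\mu).$$

We shall often use Mecke's formula [Last and Penrose (2018), Chapter 4]. For a Poisson process $N$ with intensity $\zeta$ and $\phi\geq 0$, it states that

$$\mathrm E\sum\phi(z_1,\dots,z_k,N)=\int \mathrm E\,\phi\Big(z_1,\dots,z_k,N+\sum_j\delta_{z_j}\Big)\,\zeta^{\otimes k}(dz),$$

where the sum on the left is over $k$-tuples of distinct points of $N$.

We now extend the coefficients in (1) to pairs of measures. A *configuration* $\omega=(\lambda,\mu)$ is a pair of discrete measures with no common atom. An atom $x$ has a mass $w(x)>0$ and a sign $\varepsilon(x)$, equal to $-1$ for atoms of $\lambda$ and $+1$ for atoms of $\mu$. For a finite set $S$ of atoms put

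$$\varepsilon(S)=\sum_{x\in S}\varepsilon(x),\qquad w(S)=\prod_{x\in S}w(x)\prod_{\{x,y\}\subset S}|x-y|^{2\varepsilon(x)\varepsilon(y)}, \tag{4}$$

where the second product is over unordered pairs of distinct atoms and $w(\emptyset)=1$. For $n\in\mathbb Z$, whenever the expressions make sense, define

$$\tau_n(\omega)=\sum_{\varepsilon(S)=n}w(S),\qquad \sigma_n(\omega)=\frac1{\tau_n(\omega)}\sum_{\varepsilon(S)=n}w(S)\sum_{x\in S}\varepsilon(x)\,x, \tag{5}$$

$$M_n(\omega)=\sigma_{n+1}-\sigma_n,\qquad V_n(\omega)=\frac{\tau_{n+1}\tau_{n-1}}{\tau_n^2},\qquad C_n(\omega)=(M_n(\omega),V_{n+1}(\omega)). \tag{6}$$

Replacing $(\lambda,\mu)$ by $(\lambda/c,c\mu)$ multiplies $\tau_n$ by $c^n$ and leaves the $C_n$ unchanged. We call this operation *rescaling*.

For $f_1,\dots,f_m\in L^2(\mu)$, the Cauchy–Binet formula reads

$$\sum_{|B|=m}\big(\det[f_j(x)]_{x\in B,\,j\le m}\big)^2\prod_{x\in B}w(x)=\det\big[\langle f_i,f_j\rangle\big], \tag{7}$$

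where $B$ runs over sets of atoms of $\mu$. Suppose that the $f_j$ are linearly independent, and draw $B$ with probability proportional to its term. If $\tilde f_1,\dots,\tilde f_m$ is an orthonormal basis of their span, then

$$\Pr(x\in B)=w(x)\sum_j\tilde f_j(x)^2. \tag{8}$$

This follows by applying (7) to the $\tilde f_j$ after deleting the atom $x$.

Take $f_j=x^{j-1}$, $j\le n$. We get $\tau_n(0,\mu)=H_n(\mu)$, the Hankel determinant of $\mu$, and $\sigma_n(0,\mu)=M_0+\dots+M_{n-1}$. Hence (6) agrees with (1) when $\lambda=0$. In this case Heine's formula states that $P_n(z)$ is the mean of $\prod_{x\in B}(z-x)$ [Szegő (1975), Section 2.2].

We write $\varphi_n$ for the orthonormal polynomials and $J_n=[\langle x\varphi_i,\varphi_j\rangle]_{0\le i,j<n}$. This matrix is tridiagonal, with off-diagonal entries $\sqrt{V_1},\dots,\sqrt{V_{n-1}}$ and characteristic polynomial $P_n$.

Given a finite set $S$ of atoms of $\omega$, let $\omega^S$ be the configuration with the same atoms, with the signs reversed on $S$, and with masses $w^S(x)=w(S\triangle\{x\})/w(S)$. Explicitly, with $g_S(x)=\prod_{y\in S\setminus\{x\}}|x-y|^{2\varepsilon(y)}$,

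$$w^S(x)=w(x)g_S(x)^{\varepsilon(x)}\quad(x\notin S),\qquad w^S(x)=\frac1{w(x)g_S(x)^{\varepsilon(x)}}\quad(x\in S). \tag{9}$$

**PROPOSITION 2.1.** *For every finite set $T$ of atoms, $w^S(T)=w(S\triangle T)/w(S)$. Consequently*

$$\tau_{n+\varepsilon(S)}(\omega)=w(S)\,\tau_n(\omega^S),\qquad C_{n+\varepsilon(S)}(\omega)=C_n(\omega^S).$$

PROOF. By (4), $\log w(T)$ is a quadratic polynomial in the indicators $z_x=1_T(x)$. Passing to $S\triangle T$ replaces $z_x$ by $1-z_x$ on $S$, which in the quadratic part amounts to reversing the signs on $S$. The constant and linear parts are identified by taking $T$ empty or a singleton. This proves the first claim. The others follow on substituting $S\triangle T$ in (5), because

$$\sum_{S\triangle T}\varepsilon(x)f(x)=\sum_S\varepsilon(x)f(x)+\sum_T\varepsilon^S(x)f(x)$$

for every $f$. □

## 3. The main results

Let $p'$ be an independent copy of $p$.

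**PROPOSITION 3.1.** *Assume $(L_2)$. Almost surely, for all $r>0$ and $n\in\mathbb Z$, the series (5) for $\omega=(p',rp)$ converge absolutely and $\tau_n>0$. Moreover*

$$Z=\int_0^\infty \mathrm E\Big[\frac1{\tau_0(p',rp)}\Big]r^{a-1}dr<\infty.$$

We can therefore define the probability measure

$$Q(dp',dr,dp)=\frac{r^{a-1}}{Z\,\tau_0(p',rp)}\,\mathcal D(dp')\,dr\,\mathcal D(dp). \tag{10}$$

Let $C_n^*=(M_n^*,V_{n+1}^*)$, $n\in\mathbb Z$, denote the sequence $C_n(p',rp)$ under $Q$.

**THEOREM 3.1.** *Let $p$ be a Dirichlet process whose parameter satisfies $(L_2)$.*

(i) *The sequence $(C_n^*)_{n\in\mathbb Z}$ is stationary, and mixing in the sense of ergodic theory.*

(ii) *For every $k$, $(C_n,\dots,C_{n+k})$ converges in distribution to $(C_0^*,\dots,C_k^*)$ as $n\to\infty$.*

(iii) *Almost surely, for every $k$, the empirical distribution of the vectors $(C_j,\dots,C_{j+k})$, $j<n$, converges weakly to the law of $(C_0^*,\dots,C_k^*)$.*

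(iv) *Statements* (ii) *and* (iii) *hold, with the same limit, if the law of $p$ is replaced by any law absolutely continuous with respect to $\mathcal D$. They also hold for the Dirichlet process with parameter $\alpha+\sum_{i=1}^m\delta_{x_i}$, provided that $\int|\log|x-x_i||\,\alpha(dx)<\infty$ for each $i$.*

REMARK 3.1. The proviso in (iv) holds for $\alpha$-almost every $x_i$, and for every $x_i$ if $\alpha$ has a bounded density. For such samples the posterior and the prior have the same limit law.

**COROLLARY 3.1.** *Under $(L_2)$, $p$ is almost surely determined by its moments, even if $\alpha$ has no finite moment of positive order.*

PROOF. By (iii), $(V_n)$ has a bounded subsequence. So $\sum V_n^{-1/2}=\infty$, which is Carleman's sufficient condition for determinacy [Akhiezer (1965), Chapter 1]. □

The constants in the second theorem come from a linear equation.

**PROPOSITION 3.2.** *Assume $(L_3)$. There is exactly one pair $(h,\ell)\in L^2(\alpha)\times\mathbb R$ such that*

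$$h(x)=2\int\log|x-y|\,h(y)\,\alpha(dy)-\ell,\qquad\int h\,d\alpha=1. \tag{11}$$

*Moreover $h\in L^3(\alpha)$, and the right side of the first equation is finite and nonnegative for every real $x$.*

PROOF. Let $L$ be the operator on $L^2(\alpha)$ with kernel $\log|x-y|$. It is bounded and, by Hölder's inequality, takes values in $L^3(\alpha)$. We have $-2\log|x|=\int_0^\infty(e^{-tx^2}-e^{-t})\,dt/t$, and Gaussian kernels are positive definite. Hence $\langle f,Lf\rangle\le0$ whenever $\int f\,d\alpha=0$. The difference $f$ of two solutions satisfies $\|f\|^2=2\langle f,Lf\rangle\le0$, which gives uniqueness.

For the same reason, $\frac12\|f\|^2-\langle f,Lf\rangle$ is strongly convex on the closed convex set $\{f\ge0,\ \int f\,d\alpha=1\}$. Let $h$ be its minimizer and $\ell=\langle2Lh-h,h\rangle$. The first-order condition gives $h\ge2Lh-\ell$ a.e., with equality where $h>0$.

Put $\nu=h\alpha$ and $U(x)=2\int\log|x-y|\,\nu(dy)<\infty$. The function $U$ is upper semicontinuous and $U\ge\ell$ $\nu$-a.e., so $U\ge\ell$ on the support of $\nu$. On the closure of a bounded gap of the support, $U$ is concave. On an unbounded gap it increases with the distance from the support. Hence $U\ge\ell$ everywhere. Where $h=0$ we now have $0\le U-\ell\le h=0$ a.e., so (11) holds. □

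**THEOREM 3.2.** *Let $p$ be a Dirichlet process whose parameter satisfies $(L_3)$. Let $(h,\ell)$ solve (11), and put $\nu=h\alpha$ and $s^2=\int h^3d\alpha$.*

(i) *Almost surely, the empirical distribution of the zeros of $P_n$ converges weakly to $\nu$.*

(ii) *Almost surely $R_n^{1/n}\to e^\ell$. Moreover $\mathrm E_Q\log V_1^*=\ell$.*

(iii) *In distribution,*

$$\frac{\log R_n-n\ell}{\sqrt n}\to N(0,s^2),\qquad\frac{\log H_n-\binom n2\ell}{n^{3/2}}\to N(0,s^2/3).$$

REMARK 3.2. Suppose that the support of $\alpha$, which is also that of $p$, is compact with logarithmic capacity $c$. Integrating (11) against $\nu$ and using $\int h^2d\alpha\ge1/a$ gives

$$\ell=2\iint\log|x-y|\,d\nu\,d\nu-\int h^2d\alpha\le2\log c-\frac1a.$$

A measure is regular in the sense of Stahl and Totik (1992) if $R_n^{1/n}\to c^2$, as happens for every positive density on a compact interval. Under $(L_3)$, then, $p$ is almost surely not regular.

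EXAMPLE 3.1. Let $\alpha(dx)=a\pi^{-1}[x(1-x)]^{-1/2}dx$ on $(0,1)$, as in Example 3.5 of Cifarelli and Melilli (2000). On $[0,1]$ we have $\int\log|x-y|\,\alpha(dy)=-a\log4$. Therefore

$$h=1/a,\qquad e^\ell=e^{-1/a}/16,\qquad s^2=1/a^2.$$

This parameter belongs to the Jacobi family of Nakano, Trinh and Trinh (2026), and their representation by independent beta variables gives the same $\ell$ and $s^2$.

EXAMPLE 3.2. Let $\alpha$ be $a$ times the standard Cauchy law, which is in none of their families. Put $x=\cot(\theta/2)$, so that $\alpha$ becomes $a\,d\theta/2\pi$ on $(0,2\pi)$. The expansion $-\log|2\sin(\theta/2)|=\sum_{k\geq1} k^{-1}\cos k\theta$ diagonalizes (11), and we find

$$h=\frac1a+2\sum_{k\ge1}\frac{\cos k\theta}{k+a},\qquad\ell=\log4-\frac1a+2\sum_{k\ge1}\frac a{k(k+a)}.$$

For $a=1$, it follows that $R_n^{1/n}\to4e$ almost surely.

EXAMPLE 3.3. Let $\nu$ be any compactly supported probability measure with a bounded density, and let $U(x)=2\int\log|x-y|\,\nu(dy)$. Choose $\ell<\min U$ and put $\alpha=\nu/(U-\ell)$. Then $(L_3)$ holds and $h=U-\ell$ solves (11). So every such $\nu$ is the limit distribution of the zeros for some Dirichlet process.

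## 4. The proof of Proposition 3.1 and Theorem 3.1

We assume $(L_2)$. The first step is deterministic. It shows that $\lambda$ has no influence on the coefficients of high order.

**STEP 1.** Call $(\lambda,\mu)$ *admissible* if $\mu$ has all moments and infinitely many atoms, and

$$\iint\kappa(x,y)\,\mu(dx)\lambda(dy)<\infty,\qquad\kappa(x,y)=\frac{(1+|x|)(1+|y|)}{(x-y)^2}.$$

For such a configuration and $n\ge0$ put $D_n=\tau_n(\lambda,\mu)/H_n(\mu)$. We prove that the series (5) converge absolutely and that

$$1\le D_{n+1}\le D_n\le D_0=\tau_0(\lambda,\mu)\le\prod_{x,y}\Big(1+\frac{w(x)w(y)}{(x-y)^2}\Big), \tag{12}$$

$$|\sigma_n(\lambda,\mu)-\sigma_n(0,\mu)|\le\sqrt{V_n(0,\mu)}\,(D_{n-1}-D_{n+1}),\qquad n\ge1. \tag{13}$$

The product runs over the atoms $x$ of $\mu$ and $y$ of $\lambda$, and it is finite.

Fix a set $A=\{y_1,\dots,y_l\}$ of atoms of $\lambda$, and let $c_j(x)=\sqrt{w(y_j)}/(x-y_j)\in L^2(\mu)$. Apply (7) to the functions $1,x,\dots,x^{n-1},c_1,\dots,c_l$. By the Cauchy–Vandermonde determinant formula, the term of a set $B$ of $n+l$ atoms of $\mu$ is exactly $w(A\cup B)$.

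Let $r_j$ be the component of $c_j$ orthogonal to the polynomials of degree less than $n$. Let $\Sigma_n=\Sigma_n^A$ be the Gram matrix of the $r_j$. Then

$$\sum_Bw(A\cup B)=H_n(\mu)\det\Sigma_n^A>0,\qquad D_n=\sum_A\det\Sigma_n^A,$$

where the empty set contributes 1. With $q_n=(\langle c_j,\varphi_n\rangle)_{j\le l}$ we have $\Sigma_n-\Sigma_{n+1}=q_nq_n^{\mathsf T}$, so $D_n$ is nonincreasing. Hadamard's inequality gives $\det\Sigma_0^A\le\prod_j\|c_j\|^2$. Summing over $A$,

$$D_0\le\prod_y\Big(1+\sum_x\frac{w(x)w(y)}{(x-y)^2}\Big),$$

and (12) follows. This argument proves the last inequality of (12) for *every* configuration for which the product is finite.

Since $\sum_S|x|\le\prod_S(1+|x|)$, the same bounds with all masses multiplied by $1+|x|$ show that the series for $\sigma_n$ converges absolutely.

Now let $n\ge1$ and write $V_n=V_n(0,\mu)$. By (8), the mean of $\sum_{x\in B}x$ for fixed $A$ equals

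$$\sigma_n(0,\mu)+\operatorname{tr}\big(\Sigma_n^{-1}[\langle r_i,xr_j\rangle]\big).$$

The function $xc_j-y_jc_j$ is constant. Hence, modulo polynomials of degree less than $n$,

$$xr_j=y_jr_j-\sqrt{V_n}\,\langle c_j,\varphi_{n-1}\rangle\,\varphi_n.$$

The trace is therefore $\sum_jy_j-\sqrt{V_n}\,q_{n-1}^{\mathsf T}\Sigma_n^{-1}q_n$. The term $\sum_j y_j$ cancels against the contribution of $A$ in (5). Finally,

$$
\begin{aligned}
2\,|q_{n-1}^{\mathsf T}\Sigma_n^{-1}q_n|\det\Sigma_n&\le\big(q_{n-1}^{\mathsf T}\Sigma_n^{-1}q_{n-1}+q_n^{\mathsf T}\Sigma_n^{-1}q_n\big)\det\Sigma_n\\
&=\det\Sigma_{n-1}-\det\Sigma_{n+1}.
\end{aligned}
$$

Summing over $A$ and dividing by $D_n\ge1$ gives (13).

Since $D_n$ has a positive limit, we conclude that

$$\frac{V_n(\lambda,\mu)}{V_n(0,\mu)}=\frac{D_{n+1}D_{n-1}}{D_n^2}\to1,\qquad M_n(\lambda,\mu)-M_n(0,\mu)=o\big(\sqrt{V_n}+\sqrt{V_{n+1}}\big). \tag{14}$$

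By a *test function* we mean a continuous $F$ with compact support in $(0,\infty)^{k+1}\times\mathbb R^k$, for some $k$. Write

$$F_n(\omega)=F\big(V_n(\omega),\dots,V_{n+k}(\omega);M_n(\omega),\dots,M_{n+k-1}(\omega)\big).$$

For every admissible configuration,

$$F_n(\lambda,\mu)-F_n(0,\mu)\to0\qquad(n\to+\infty). \tag{15}$$

Indeed, along those $n$ for which either argument lies in the support of $F$, the distance between the two arguments tends to zero by (14). □

**STEP 2.** We prove Proposition 3.1. Represent $p$ and $p'$ as in (2), with atoms $X_i$ and $X'_j$. Since $\log^+\kappa\in L^2(\alpha\otimes\alpha)$,

$$\sum_{i,j}\Pr\{\log\kappa(X_i,X_j')>(i+j)/(4a)\}<\infty.$$

By the Borel–Cantelli lemma and the decay of the masses, almost surely both $(p',rp)$ and $(rp,p')$ are admissible for all $r$. Step 1 then gives the first assertion for $n\ge0$ and, on exchanging the two measures, for $n\le0$.

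Let $g(x)=1+x^2$ and $b=\int\log g\,d\alpha$. Apply (3) and Theorem 2.1 first to $p$ and then, using $\tau_0(\lambda,r\mu)=\tau_0(r\lambda,\mu)$, to $p'$. We obtain

$$Z=e^{2b}\int_0^\infty\mathrm E\big[1/\tau_0(gp',rgp)\big]\,r^{a-1}dr.$$

Let $\Delta(x,y)=|x-y|/\sqrt{g(x)g(y)}\le1$ be the chordal distance on the circle $\mathbb R\cup\{\infty\}$. When $\varepsilon(S)=0$,

$$\prod_{x\in S}g(x)\prod_{\{x,y\}\subset S}|x-y|^{2\varepsilon(x)\varepsilon(y)}=\prod_{\{x,y\}\subset S}\Delta(x,y)^{2\varepsilon(x)\varepsilon(y)}.$$

Fix an integer $k>\max(a,1)$. Keeping only the empty set and the sets with $k$ atoms of each sign, we get

$$\tau_0(gp',rgp)\ge1+r^kI(p')I(p),\qquad I(p)=\sum_{|B|=k}\ \prod_{x\in B}p(\{x\})\prod_{\{x,y\}\subset B}\Delta(x,y)^2.$$

After integrating in $r$, it remains to show that $\mathrm E\,I(p)^{-a/k}<\infty$.

Cut the circle into $N>3k^2$ consecutive arcs of $\alpha$-mass $a/N$. Arcs that are not neighbours are at positive distance. Choose $k$ arcs successively, each time taking one of largest $p$-mass among those that are neither chosen nor adjacent to a chosen arc. The first has mass at least $1/N$. The others have mass at least $q$, the $(3k)$th largest of the $N$ masses. Hence $I(p)\ge cq^{k-1}$ for a constant $c>0$.

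If $q<t$, some union of $N-3k$ arcs has mass less than $Nt$. The mass of each such union is Beta$(a-3ka/N,\,3ka/N)$. So $\Pr(q<t)=O(t^{a(1-3k/N)})$ as $t\to0$. Since $a(1-3k/N)>a(k-1)/k$, the required expectation is finite. □

**STEP 3.** We prove stationarity. Let $\mathcal M=\mathcal L\otimes\mathcal L$. The main point is that, for measurable $\Phi\ge0$,

$$\int\sum_S\Phi(\omega,S)\,\mathcal M(d\omega)=\int\sum_S\Phi(\omega^S,S)\,\mathcal M(d\omega), \tag{16}$$

where $S$ runs over the finite sets of atoms of $\omega$.

By Mecke's formula, the part of the left side with $|S|=k$ equals

$$\frac1{k!}\sum_{\varepsilon_1,\dots,\varepsilon_k=\pm1}\int\prod_{j=1}^k\frac{dw_j}{w_j}\,\alpha(dx_j)\int\Phi\big(\omega\cup\{(x_j,w_j,\varepsilon_j)\}_{j\le k},\ \{x_1,\dots,x_k\}\big)\,\mathcal M(d\omega).$$

Here the union adds $k$ atoms with the indicated masses and signs. The factors $e^{-w_j}$ have been cancelled by the density of $\mathcal L$.

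According to (9), the operation in (16) has three effects on this expression.

1. It replaces $\omega=(\lambda,\mu)$ by $(\lambda/g,g\mu)$, where now $g(x)=\prod_j|x-x_j|^{2\varepsilon_j}$. For almost all $(x_j)$ we have $\log g\in L^1(\alpha)$, and the two factors given by Theorem 2.1 cancel. So $\mathcal M$ is preserved.
2. It replaces $w_j$ by $c_j/w_j$, where $c_j$ depends only on the added locations and signs. This preserves $dw_j/w_j$.
3. It reverses the $\varepsilon_j$, which permutes the terms of the outer sum.

This proves (16).

Let $\chi$ be the indicator of $[1,e]$, so that $\int_0^\infty\chi(ct)\,dc/c=1$ for all $t>0$. Let $\Psi\ge0$ be invariant under rescaling. Write $\omega=(sp',tp)$ as in (3), put $r=st$, and integrate out $s$. For every $j\in\mathbb Z$ we find

$$\int\Psi\,\chi(\tau_{j+1}/\tau_j)\,d\mathcal M=\frac1{\Gamma(a)^2}\int_0^\infty\mathrm E\,\Psi(p',rp)\,r^{a-1}dr. \tag{17}$$

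Let $f\ge0$ be a function of the sequence $C=(C_n(\omega))_{n\in\mathbb Z}$, and let $\theta$ be the shift. Take

$$\Phi(\omega,S)=1_{\{\varepsilon(S)=-1\}}\,\frac{w(S)}{\tau_{-1}\tau_0}\,f(C)\,\chi(\tau_0/\tau_{-1}).$$

Since $w^S(S)=1/w(S)$, Proposition 2.1 gives

$$\Phi(\omega^S,S)=1_{\{\varepsilon(S)=1\}}\,\frac{w(S)}{\tau_0\tau_1}\,f(\theta C)\,\chi(\tau_1/\tau_0),$$

with everything on the right evaluated at $\omega$. After summing over $S$, (16) becomes

$$\int\frac{f(C)}{\tau_0}\,\chi(\tau_0/\tau_{-1})\,d\mathcal M=\int\frac{f(\theta C)}{\tau_0}\,\chi(\tau_1/\tau_0)\,d\mathcal M.$$

By (17) and (10), this says that $\mathrm E_Qf(C^*)=\mathrm E_Qf(\theta C^*)$. □

**STEP 4.** Fix a test function $F$. Put $f_n=F_n(0,p)$ and $\bar F=\mathrm E_QF_0(p',rp)$. We prove that

$$\mathrm E[Yf_n]\to\bar F\,\mathrm E\,Y\qquad\text{for every }Y\in L^1(\mathcal D). \tag{18}$$

Regard $f_n$ as a function of the i.i.d. pairs $(\beta_i,X_i)$ in (2). A permutation of the first $m$ pairs turns $p$ into a measure $\tilde p$ with the same atoms, and with the same masses outside $S=\{X_1,\dots,X_m\}$. By (9), the configurations $(0,p)^S$ and $(0,\tilde p)^S$ have the same second component, $\prod_{y\in S}(x-y)^2\,p(dx)$. Both are admissible. Proposition 2.1 and (15) therefore give $F_n(0,p)-F_n(0,\tilde p)\to0$.

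The $f_n$ are uniformly bounded, so every subsequence has a further subsequence that converges weakly in $L^2$, and hence against every integrable function. By the preceding paragraph the limit is invariant under finite permutations. By the Hewitt–Savage law it is a constant.

To identify the constant, let $\rho>0$ be the density, with respect to $\mathcal D$, of the law of $p$ under $Q$. By (15) and Step 3,

$$\mathrm E[\rho f_n]=\mathrm E_QF_n(0,rp)=\mathrm E_QF_n(p',rp)+o(1)=\bar F+o(1).$$

So the constant is always $\bar F$, and (18) follows. □

**STEP 5.** We complete the proof. Vague convergence to a probability measure is weak convergence. Hence (18) gives (ii), both for $\mathcal D$ and for every law absolutely continuous with respect to it.

If $Y$ is a bounded function of $(p',r,p)$, then (15) and (18) give

$$\mathrm E_Q[YF_n(p',rp)]=\mathrm E\big[\rho\,\mathrm E_Q(Y\mid p)\,f_n\big]+o(1)\to\bar F\,\mathrm E_QY.$$

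The variables $F_j(p',rp)$, as $F$ and $j$ vary, are dense among the square integrable functions of $C^*$. This proves mixing.

By the ergodic theorem and (15), $n^{-1}\sum_{j=1}^nf_j\to\bar F$ almost surely under $Q$. Since $\rho>0$, the same holds under $\mathcal D$. A countable dense family of test functions now gives (iii), which passes to absolutely continuous laws.

Finally, let $\tilde p$ have parameter $\alpha+\sum\delta_{x_i}$, and let $S$ be the set of the distinct $x_i$. Off $S$, the measure $\tilde p$ is proportional to a gamma process $\eta$ with parameter $\alpha$. Thus $(0,\tilde p)^S$ is admissible, with second component proportional to $g\eta$, where $g(x)=\prod_{y\in S}(x-y)^2$. It follows that

$$F_{n+|S|}(0,\tilde p)-F_n(0,g\eta)\to0.$$

By Theorem 2.1, the law of the normalization of $g\eta$ is absolutely continuous with respect to $\mathcal D$. So the second part of (iv) follows from the first. □

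## 5. The proof of Theorem 3.2

We assume $(L_3)$ and define $h$ everywhere by (11). We put $\bar h=\int h\,d\nu$ and denote by $K$ constants that do not depend on $n$. Since $h\in L^3(\alpha)$, Hölder's inequality shows that $\log^2|x-y|$ is integrable for both $\alpha\otimes\nu$ and $\nu\otimes\nu$.

Let $\{(t(x),x)\}$ be a Poisson process on $(0,\infty)\times\mathbb R$ with intensity $dt\,\alpha(dx)$. Define $v(x)$ by $t(x)=\int_{v(x)}^\infty y^{-1}e^{-y}dy$. Then $\eta=\sum v(x)\delta_x$ is the gamma process, and we take $p=\eta/G$. With $\gamma$ denoting Euler's constant,

$$t(x)+\gamma+\log v(x)=\int_0^{v(x)}\frac{1-e^{-y}}y\,dy\in[0,v(x)].$$

In this section $w$ refers to the configuration $(0,\mu)$ with $\mu=\sum e^{-t(x)}\delta_x$. The weight $w_p(B)$ of a set of $n$ atoms in $(0,p)$ then satisfies

$$w(B)\le(e^\gamma G)^n\,w_p(B)\le e^Gw(B). \tag{19}$$

List the atoms with $h(x)>0$ as $\xi_1,\xi_2,\dots$, in increasing order of the ratios $u_i=t(\xi_i)/h(\xi_i)$. The points $(u_i,\xi_i)$ form a Poisson process with intensity $du\,\nu(dx)$. So the $u_i$ are the arrival times of a unit-rate process, and the $\xi_i$ are i.i.d. with law $\nu$ and independent of them. We shall compare the sum $H_n(\mu)=\sum_{|B|=n}w(B)$ with the single term given by $S_n=\{\xi_1,\dots,\xi_n\}$.

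**STEP 1.** Fix $n\geq1$. Put $d(x)=|t(x)-nh(x)|$ and $d(T)=\sum_{x\in T}d(x)$. We prove that

$$\Theta_n:=\log\sum_{|B|=n}\frac{w(B)}{w(S_n)}\,e^{d(B\triangle S_n)/2}\qquad\text{satisfies}\qquad\mathrm E\,\Theta_n\le Kn. \tag{20}$$

Let $\varepsilon(x)$ now denote the signs in $(0,\mu)^{S_n}$, which are $-1$ on $S_n$ and $+1$ elsewhere. Put

$$\psi(x)=2\sum_{y\in S_n\setminus\{x\}}\log|x-y|-n(h(x)+\ell),\qquad\delta(x)=\big(\varepsilon(x)[nh(x)-t(x)]\big)_+.$$

By (9),

$$\log w^{S_n}(x)=-d(x)+2\delta(x)+\varepsilon(x)\,[n\ell+\psi(x)].$$

By Proposition 2.1, the sum in (20) equals $\sum_{\varepsilon(T)=0}w^{S_n}(T)e^{d(T)/2}$. The terms $\varepsilon(x)n\ell$ cancel within each such $T$.

Compare this sum with $\tau_0$ of the configuration having signs $\varepsilon(x)$ and masses $e^{-d(x)/4}$. The last inequality of (12) gives

$$\Theta_n\le2\sum_x\delta(x)+\sum_x\Big(|\psi(x)|-\frac{d(x)}4\Big)_++\sum_{x\ne y}\log\Big(1+\frac{e^{-(d(x)+d(y))/4}}{(x-y)^2}\Big).$$

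We bound the means of the three sums by Mecke's formula.

For the first sum, an added point $x$ with ratio $u$ contributes only if $u$ lies between $n$ and $u_n$, and it then contributes $|u-n|h(x)$. So

$$\mathrm E\sum_x\delta(x)=\bar h\,\mathrm E(u_n-n)^2/2=n\bar h/2.$$

For the second sum, note that after $(t,x)$ is added, the set $S_n\setminus\{x\}$ is either $S_{n-1}$ or $S_n$ of the original process. Whatever $t$ is, $|\psi(x)|$ is thus at most

$$\Psi(x)=\max_{m=n-1,\,n}\Big|2\sum_{j\le m}\log|x-\xi_j|-n(h(x)+\ell)\Big|.$$

By (11), $2\log|x-\xi_j|$ has mean $h(x)+\ell$. Hence $\mathrm E\Psi(x)^2\le8n\int\log^2|x-y|\,\nu(dy)$. Since $\int_{\mathbb R}(c-|t|/4)_+dt=4c^2$, the second sum has mean at most $4\int\mathrm E\Psi^2\,d\alpha\le Kn$.

The third sum has mean at most

$$4\iint\alpha(dx)\alpha(dy)\int_0^\infty t\log\Big(1+\frac{e^{-t/4}}{(x-y)^2}\Big)dt\le K\iint\big(1+\big|\log|x-y|\big|^3\big)\,\alpha(dx)\alpha(dy),$$

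which is finite. This proves (20). □

**STEP 2.** Let $Y_j=\sum_{i\le j}h(\xi_i)-\bar hu_j$, with $Y_0=0$. This is a random walk whose steps have mean zero and variance $\int h^2d\nu=s^2$. We prove that

$$\mathrm E\,\Big|\log H_n-\binom n2\ell-\sum_{j<n}Y_j\Big|\le Kn. \tag{21}$$

Clearly $0\le\log H_n(\mu)-\log w(S_n)\le\Theta_n$. By (19),

$$|\log H_n-\log H_n(\mu)|\le n|\gamma+\log G|+G.$$

So it suffices to prove (21) with $w(S_n)$ in place of $H_n$.

Put $\Lambda(x,y)=\log|x-y|-\frac12[h(x)+h(y)+\ell-\bar h]$. This kernel lies in $L^2(\nu\otimes\nu)$, and $\int\Lambda(x,y)\,\nu(dy)=0$ by (11). With $i,j\le n$ throughout, we have $\log w(S_n)=-\sum_iu_ih(\xi_i)+\sum_{i\ne j}\log|\xi_i-\xi_j|$. Rearranging gives

$$\log w(S_n)-\binom n2\ell-\sum_{j<n}Y_j=\sum_{i\ne j}\Lambda(\xi_i,\xi_j)+\sum_i(i-1-u_i)\big(h(\xi_i)-\bar h\big)-\bar hu_n.$$

The three terms on the right have second moments

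$$2n(n-1)\|\Lambda\|^2,\qquad(s^2-\bar h^2)\sum_{i\le n}(i+1),\qquad\bar h^2n(n+1).$$

Each is $O(n^2)$, and (21) follows. Donsker's theorem gives $n^{-3/2}\sum_{j<n}Y_j\to N(0,s^2/3)$, so we have also proved the second statement of (iii). □

**STEP 3.** We prove (i). Given the Poisson process, draw a set $B$ of $n$ atoms with probability $w_p(B)/H_n$, and write $\mathrm E^*$ for the mean over $B$. By (19),

$$\mathrm E^*e^{d(B\triangle S_n)/2}\le e^{G+\Theta_n}. \tag{22}$$

Jensen's inequality and (20) give $\mathrm E\,\mathrm E^*d(B\triangle S_n)\le Kn$. The mean number of atoms with $d(x)\le\sqrt n$ is at most $2a\sqrt n$. Any set $T$ contains at most $d(T)/\sqrt n$ other atoms. Therefore

$$\mathrm E\,\mathrm E^*|B\triangle S_n|\le K\sqrt n.$$

Fix $z$ with $\operatorname{Im}z>0$ and let $f(x)=1/(z-x)$. By (8),

$$T_n:=\sum_{j<n}\int f\varphi_j^2\,dp=\mathrm E^*\sum_{x\in B}f(x).$$

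Comparing with $\sum_{i\le n}f(\xi_i)$, we get $\mathrm E|T_n/n-\int f\,d\nu|\le K/\sqrt n$. Hence $T_n/n\to\int f\,d\nu$ almost surely along the cubes. Since $T_n$ has bounded increments, this holds along all $n$.

Now $T_n$ is the trace of $A_n=[\int f\varphi_i\varphi_j\,dp]_{0\le i,j<n}$. By (1), the matrix $A_n(z-J_n)$ agrees with the identity except in its last column. So $A_n-(z-J_n)^{-1}$ has rank at most one. Its norm, and hence the modulus of its trace, is at most $2/\operatorname{Im}z$.

Thus the Stieltjes transform of the empirical distribution of the zeros converges almost surely at $z$ to that of $\nu$. Taking a countable dense set of points $z$ gives (i). □

**STEP 4.** We prove (ii), beginning with the integrability of $\log^+V_1^*$.

Every product of distinct subdiagonal entries of $J_n$ is a minor of $J_n$, because the corresponding submatrix is triangular. Also, $\det(I+J_n^2)$ is the sum of the squares of all minors, the empty one included. With $g(x)=1+x^2$, Heine's formula gives

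$$\prod_{j=1}^{n-1}(1+V_j)\le\det(I+J_n^2)=|P_n(\mathrm i)|^2\le\mathrm E^*\prod_{x\in B}g(x).$$

By (22), the logarithm of the right side is at most

$$\sum_{i\le n}\log g(\xi_i)+\sum_x\big(\log g(x)-d(x)/2\big)_++G+\Theta_n.$$

The second term has mean at most $2\int\log^2g\,d\alpha$, so the whole expression has mean at most $Kn$. Theorem 3.1(ii) and Fatou's lemma now give $\mathrm E_Q\log(1+V_1^*)\le K$. Hence $\ell'=\mathrm E_Q\log V_1^*$ exists in $[-\infty,\infty)$.

On the space carrying $Q$, the identity in (14) telescopes. Together with (12) it gives, for $0\le m\le n$,

$$\Big|\log R_n-\log R_m-\sum_{j=m+1}^n\log V_j^*\Big|\le\log\tau_0(p',rp). \tag{23}$$

By the ergodic theorem, $n^{-1}\log R_n\to\ell'$ almost surely under $Q$, and therefore under $\mathcal D$. Since $\log H_n=\sum_{j<n}\log R_j$, it follows that $\log H_n/\binom n2\to\ell'$. By (21) this ratio tends to $\ell$ in probability. So $\ell'=\ell$. □

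**STEP 5.** It remains to prove the first statement of (iii). Put $\Xi_j=\log R_j-j\ell-Y_j$. By the central limit theorem for $Y_n$, it is enough to show that $\Xi_n/\sqrt n\to0$ in probability.

Fix $A>0$ and let $m=\lceil A\sqrt n\rceil$. Inequality (21) says that $\mathrm E|\sum_{j<n}\Xi_j|\le Kn$. Applying it at $n$ and at $n+m$ gives

$$\mathrm E\,\Big|\frac1m\sum_{j=0}^{m-1}\Xi_{n+j}\Big|\le K\Big(\frac{2\sqrt n}A+1\Big). \tag{24}$$

On the other hand, as $n\to\infty$,

$$\frac1m\max_{j\le m}|\Xi_{n+j}-\Xi_n|\to0\quad\text{in probability}. \tag{25}$$

For the increments of $Y$, this is the law of large numbers. For those of $\log R_j-j\ell$, stationarity shows that the law under $Q$ of

$$\max_{j\le m}\Big|\sum_{i=n+1}^{n+j}(\log V_i^*-\ell)\Big|$$

depends only on $m$. By the ergodic theorem this maximum is $o(m)$ in probability. By (23), so is $\max_{j\le m}|\log R_{n+j}-\log R_n-j\ell|$. The last quantity is a function of $p$ alone and $\rho>0$, so the conclusion also holds under $\mathcal D$. This proves (25).

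From (24), (25) and Markov's inequality, for every $\epsilon>0$,

$$\limsup_{n\to\infty}\Pr\big(|\Xi_n|>\epsilon\sqrt n\big)\le\frac{4K}{A\epsilon}.$$

Here $K$ is the constant of (21), which does not depend on $A$. Letting $A\to\infty$ completes the proof. □
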